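\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{charter}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Small non-separable sets approximately determine\\ the dimension of a simple game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kurz and Napel (2016) and Kober and Weltge (2021) bounded the dimension of the EU council's voting rule from below by exhibiting pairs and triples of losing coalitions that are non-separable, i.e., that no weighted game in a representation can reject together.

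We determine how strong such certificates are in general. For every $r\ge2$, a simple game with $n$ members and dimension $D$ has at least $D/(2n(r+1)^{n/r})$ losing coalitions any $r$ of which are non-separable. When $r$ and $n/r$ tend to infinity, a loss of $r^{(1/2-o(1))n/r}$ is unavoidable, so the exponent is optimal up to a factor of two. Arbitrary coloring arguments with sets of size at most $r$ can still lose a factor of $2^{\Omega(n/r)}/O(n^2)$.

We also settle the remaining case of a question going back to Chv\'atal and Hammer (1977): there is a graph whose conflict graph has chromatic number $3$ and whose threshold dimension is at least $4$.
\end{abstract}

\section{Introduction}

Let $M$ be a set of $n\ge2$ voting members. A \emph{simple game} is a family $\W$ of subsets of $M$ that is closed under taking supersets. Its elements are the \emph{winning coalitions}. All other subsets are \emph{losing}, and we also say that $\W$ \emph{rejects} them. The game is \emph{weighted} if
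\[
\W=\Big\{C\subseteq M:\sum\nolimits_{i\in C}a_i\ge\beta\Big\}
\]
for some $a\in\R^M_{\ge0}$ and $\beta\in\R$. The \emph{dimension} $\dim(\W)$ is the least number of weighted games with intersection $\W$. We only study the dimension of games that have a losing coalition.

The usual lower bounds on the dimension rest on one notion. A set of losing coalitions is \emph{separable} if a single weighted game $\W'\supseteq\W$ rejects all of them, and \emph{non-separable} otherwise. The dimension is the least number of separable sets that cover the losing coalitions. Small non-separable sets therefore give two bounds.

\begin{definition}
Let $r\ge2$. An \emph{$r$-clique} is a set of losing coalitions all of whose $r$-element subsets are non-separable, and $\omega_r(\W)$ is the largest size of an $r$-clique. By $\chi_r(\W)$ we denote the least number of colors in a coloring of the losing coalitions without a monochromatic non-separable set of size at most $r$.
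\end{definition}

Sets with fewer than $r$ elements count as $r$-cliques. Clearly,
\begin{equation}\label{eqEasy}
\frac{\omega_r(\W)}{r-1}\le\chi_r(\W)\le\dim(\W).
\end{equation}
For the EU council with the population data of 2014, Kurz and Napel~\cite{KN} proved $\omega_2\ge7$. Kober and Weltge~\cite{KW} brought in triples and obtained $\chi_3\ge8$. Recently, Ley, Merkert, and Strautz~\cite{LMS} showed that the dimension equals $8$, so in this instance triples tell the whole truth. In integer programming, $2$-cliques appear in the work of Jeroslow~\cite{Jer} and as the hiding sets of Kaibel and Weltge~\cite{KaW}, and the analogue of $\chi_2$ is studied in~\cite{AHS}.

This raises the question whether small non-separable sets always explain a large dimension. Helly's theorem gives $\chi_r=\dim$ for $r\ge n+2$. We are not aware of an earlier converse to~\eqref{eqEasy} for $r$ much smaller than $n$. We provide one for every $r$, and it needs only cliques.

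\begin{thm}\label{thmUpper}
For every simple game $\W$ with $n$ members and every $r\ge2$,
\[
\dim(\W)\le 2n\,(r+1)^{n/r}\,\omega_r(\W).
\]
\end{thm}

Thus every exponential lower bound can be proved, up to an arbitrarily small loss in the exponent, with non-separable sets of constant size. Indeed, if the dimension is $2^{\delta n}$ and $n$ is large, then there is an $r$-clique of size at least $2^{(\delta-\eps)n}$ with $r=O(\eps^{-1}\log\eps^{-1})$. For $r=\lceil\eps n\rceil$ with $\eps$ fixed, the loss is polynomial. In particular, if any $\lceil\eps n\rceil$ losing coalitions are separable, then the dimension is at most $n^{O(1/\eps)}$.

The factor $(r+1)^{n/r}$ has the right form.

\begin{thm}\label{thmClique}
For every $\eps>0$ there is an $r_0$ such that for all $r\ge r_0$ and $n\ge r_0r$, some simple game $\W$ with $n$ members satisfies
\[
\dim(\W)\ge r^{(1/2-\eps)n/r}\,\omega_r(\W).
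\]
\end{thm}

Since $\omega_r$ is non-decreasing in $r$, the two theorems show that there is a constant $c>0$ with
\[
\max_{\W}\frac{\dim(\W)}{\omega_r(\W)}=r^{\Theta(n/r)}\qquad\text{for all }2\le r\le cn.
\]
Passing from cliques to colorings can save at most a factor of order $\log r$ in the exponent, apart from polynomial terms.

\begin{thm}\label{thmColor}
For all $n\ge120$ and $r\ge2$, some simple game $\W$ with $n$ members satisfies
\[
\dim(\W)\ge\frac{2^{n/(70r)}}{4n^2}\,\chi_r(\W).
\]
\end{thm}

We do not know whether this saving actually occurs, nor which constant between $1/2$ and $1$ is the right one for cliques.

Our last result concerns the classical special case in which the winning coalitions are the vertex covers of a graph $G$. Here the dimension is the \emph{threshold dimension} of $G$, and $\chi_2$ is the chromatic number of the conflict graph $G^*$ of Chv\'atal and Hammer~\cite{CH}. Their work led to the question whether these two numbers coincide. Raschle and Simon~\cite{RS} proved that they do if $\chi(G^*)=2$. Cozzens and Leibowitz~\cite{CL} gave counterexamples for every value $\chi(G^*)\ge4$. See~\cite{FJ} for this history and~\cite{FT} for the analogous question on posets. To our knowledge, the value $3$ has remained open.

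\begin{thm}\label{thmGraph}
There is a graph $G$ on $54$ vertices with $\chi(G^*)=3$ and threshold dimension at least $4$. Its vertex cover game has $\chi_2=3$ and $\chi_3\ge4$.
\end{thm}

\paragraph{Outline.}
In Section~\ref{secStrategy} we bound the number of small separable sets and deduce Theorem~\ref{thmUpper}. In Section~\ref{secConstruction} we turn sets of $0/1$-points into simple games and obtain Theorems~\ref{thmClique} and~\ref{thmColor}. The existence of the point set needed for Theorem~\ref{thmClique} is proved in Section~\ref{secPoints}. Section~\ref{secGraph} contains the proof of Theorem~\ref{thmGraph}.

\section{Strategy}\label{secStrategy}

Subsets of separable sets are separable. So is every single losing coalition $L$: use $\beta=1$, weight $0$ on $L$, and weight $1$ elsewhere. The \emph{degree vector} of a set $\N$ of coalitions is the sum of their incidence vectors. The following averaging argument underlies~\cite[Lemma~2]{KW}.

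\begin{lemma}\label{lemTrade}
Let $\N$ and $\N'$ be nonempty sets of coalitions with the same size and the same degree vector. A weighted game that rejects all of $\N$ rejects some element of $\N'$.
\end{lemma}
\begin{proof}
The average weight of a coalition is the same in $\N$ and in $\N'$, and it is less than $\beta$.
\end{proof}

If $\N'$ consists of winning coalitions, this shows that $\N$ is non-separable. We will instead apply the lemma to two sets of \emph{losing} coalitions. The result is a robust form of Chow's bound on the number of threshold functions~\cite{Chow}. Note that the estimate does not depend on the size of $\X$.

\begin{lemma}\label{lemCount}
Let $\X$ be a set of losing coalitions whose separable subsets have at most $\alpha$ elements. Then $\X$ has at most $(r+1)^n\alpha^r$ separable subsets of size $r$.
\end{lemma}
\begin{proof}
We show by induction on $j$ that, for every vector $s$, at most $\alpha^j$ separable $j$-subsets of $\X$ have degree vector $s$. This is clear for $j=0$.

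Let $j\ge1$, and suppose that there is such a subset $\N$. Fix a weighted game $\W'\supseteq\W$ that rejects all of $\N$. The set $\X\setminus\W'$ is separable and hence has at most $\alpha$ elements. By Lemma~\ref{lemTrade}, every separable $j$-subset $\N'\subseteq\X$ with degree vector $s$ contains some $L\in\X\setminus\W'$. The set $\N'\setminus\{L\}$ is separable, and its degree vector is determined by $s$ and $L$. This leaves at most $\alpha\cdot\alpha^{j-1}$ choices for $\N'$.

The lemma follows because the degree vector of an $r$-set lies in $\{0,\dots,r\}^M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmUpper}]
For a nonempty set $\X$ of losing coalitions, let $\alpha(\X)$ be the largest size of a separable subset. Choose $\X$ so that $\rho\coloneqq|\X|/\alpha(\X)$ is maximal. If we cover the losing coalitions greedily by separable sets, then fewer than $2^ne^{-k/\rho}$ of them remain after $k\ge1$ steps. Hence $\dim(\W)\le\lceil\rho n\ln2\rceil$.

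Put $F\coloneqq(r+1)^{n/r}$ and select each element of $\X$ independently with probability $1/(F\alpha(\X))$. In expectation we select $\rho/F$ coalitions and, by Lemma~\ref{lemCount}, at most one separable $r$-set. Deleting one element from each selected separable $r$-set leaves an $r$-clique. Therefore $\rho/F\le\omega_r(\W)+1\le2\omega_r(\W)$. Since $n\ge2$, we obtain
\[
\dim(\W)\le\lceil 2\ln2\cdot nF\omega_r(\W)\rceil\le2nF\omega_r(\W).\qedhere
\]
\end{proof}

The same proof applies to an arbitrary set $T\subsetneq\{0,1\}^n$. The least number of linear inequalities whose $0/1$-solutions are the points of $T$ is at most $2n(r+1)^{n/r}$ times the largest size of a set of $0/1$-points outside $T$ in which the convex hull of any $r$ points meets the convex hull of $T$.

\section{Our Construction}\label{secConstruction}

Let $Z\subseteq\{0,1\}^d$. We say that $R\subseteq Z$ can be \emph{cut off} from $Z$ if some affine function is negative on $R$ and nonnegative on $Z\setminus R$. We build a game from many copies of $Z$, each of which is split into winning and losing points. The points outside $Z$ can be rejected in all copies at once, and this makes their contribution negligible. Obtaining games by breaking the ties of a weighted game is a classical device, see~\cite{TZ}.

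\begin{lemma}\label{lemGame}
Let $\emptyset\ne Z\subseteq\{0,1\}^d$, let $\gamma$ be a nonnegative integer, and let $n\ge d+\gamma+\log_2(d+\gamma+1)$. There is a simple game $\W$ with $n$ members that has the following properties.
\begin{enumerate}
\item $\dim(\W)\ge2^\gamma|Z|/n^2$.
\item The losing coalitions can be partitioned into at most $2^d$ separable sets and $2^\gamma$ further sets, called \emph{slices}. Each slice is identified with a subset of $Z$, and every subset of a slice that can be cut off from $Z$ is separable.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $k\coloneqq d+\gamma$. Give the first $k$ members weight $1$ and the others the weights $1,2,4,\dots,2^{n-k-1}$. For a coalition $C$, let $w(C)$ be its weight and let $\xi(C)\in\{0,1\}^k$ be its incidence vector on the first $k$ members. As $2^{n-k}>k$, the map $\xi$ is a bijection from the coalitions of weight exactly $k$ to $\{0,1\}^k$. For $T\subseteq Z\times\{0,1\}^\gamma$ define
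\[
\W_T\coloneqq\{C:w(C)>k\}\cup\{C:w(C)=k,\ \xi(C)\in T\}.
\]
These are $2^{2^\gamma|Z|}$ distinct simple games. There are at most $2^{n^2}$ weighted games on $M$, see~\cite{Mur}, and hence at most $2^{Dn^2}$ games of dimension at most $D$. So some $\W=\W_T$ has the first property.

The coalitions of weight less than $k$ form a separable set. We identify the other losing coalitions with the points $(x,v)\in\{0,1\}^d\times\{0,1\}^\gamma$ outside $T$. If an affine function $f$ is nonnegative on $T$, then the points at which $f$ is negative form a separable set. Indeed, for small $t>0$ the inequality
\[
w(C)-k+tf(\xi(C))\ge0
\]
defines a weighted game that contains $\W$ and rejects them.

The Hamming distance to a fixed vertex of the cube is affine on the cube. For each $x_0\notin Z$, the function $\|x-x_0\|_1-1$ shows that $\{x_0\}\times\{0,1\}^\gamma$ is separable. This gives $1+2^d-|Z|\le2^d$ separable sets in total.

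The remaining losing points form the slices $(Z\times\{v_0\})\setminus T$ with $v_0\in\{0,1\}^\gamma$. If $R\times\{v_0\}$ lies in a slice and $f_0$ cuts off $R$ from $Z$, then we take $f(x,v)=f_0(x)+\Lambda\|v-v_0\|_1$ with $\Lambda$ large.
\end{proof}

For Theorem~\ref{thmColor} we need a large set from which any $r$ points can be cut off. Random $0/1$-polytopes are known to have this property~\cite{MPT}. We include a short proof in the style of group testing.

\begin{lemma}\label{lemNeighborly}
For even $d\ge40$ and $r\ge2$, there is a set $Z\subseteq\{0,1\}^d$ of size $\lfloor2^{d/(20r)}\rfloor$ from which every subset of size at most $r$ can be cut off.
\end{lemma}
\begin{proof}
Draw $z\coloneqq\lfloor2^{d/(20r)}\rfloor$ points with all coordinates independent. Each of the first $d/2$ coordinates is $1$ with probability $1/(2r)$, and the others are uniform.

Given two disjoint lists of $r$ of these points, each of the first $d/2$ coordinates vanishes on the whole first list but not on the whole second list with probability at least $\frac12(1-e^{-1/2})>\frac16$. Moreover, a given nonempty list of points sums to zero modulo $2$ with probability at most $2^{-d/2}$. Since
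\[
z^{2r}\big((5/6)^{d/2}+2^{-d/2}\big)<1,
\]
there is an outcome $Z$ with two properties. First, every set $R$ of at most $r$ points lies in a face of the cube that contains at most $2r$ points of $Z$. Second, any $2r$ or fewer points are linearly independent. In particular, the points are distinct.

By the second property, some affine function cuts off $R$ from the points of $Z$ in that face. Adding a large multiple of the distance to the face cuts off $R$ from $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmColor}]
Apply Lemmas~\ref{lemNeighborly} and~\ref{lemGame} with $d=\gamma=2\lfloor n/6\rfloor\ge2n/7$. Using one color for each class of the partition gives $\chi_r(\W)\le2^{d+1}$. Hence
\[
\frac{\dim(\W)}{\chi_r(\W)}\ge\frac{|Z|}{2n^2}\ge\frac{2^{n/(70r)}}{4n^2}.\qedhere
\]
\end{proof}

To exclude large cliques, much less is needed from $Z$. The $r$-sets that can be cut off may be rare, as long as no large subset avoids them. This is where the additional factor $\log r$ in the exponent comes from.

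\begin{prop}\label{propPoints}
Let $0<\eps<1/10$, let $r$ and $d/r$ be sufficiently large in terms of $\eps$, and put
\[
\Delta\coloneqq r^{(1/2-2\eps)d/r}.
\]
There is a set $Z\subseteq\{0,1\}^d$ with $|Z|\ge2^{(1-\eps)d}/16$ such that every subset of $Z$ of size at least $32d^6|Z|/\Delta$ contains $r$ points that can be cut off from $Z$.
\end{prop}

In this range of parameters we have $r\le d$ and $\Delta\le2^{\eps d}$, and any fixed power of $d$ is at most $r^{\eps d/r}$. We use these facts freely.

\begin{proof}[Proof of Theorem~\ref{thmClique}]
We may assume $\eps<1/10$. Let $k\coloneqq n-\lceil\log_2(n+1)\rceil$, $d\coloneqq\lfloor k/(1+3\eps)\rfloor$, and $\gamma\coloneqq k-d$. For large $r_0$ we have $d\ge(1-4\eps)n$ and $\gamma\ge3\eps d$. Apply Lemma~\ref{lemGame} to the set from Proposition~\ref{propPoints}.

An $r$-clique has fewer than $r$ elements in each separable set and fewer than $32d^6|Z|/\Delta$ elements in each slice. As $2^\gamma|Z|/\Delta\ge2^{(1+\eps)d}/16\ge r2^d$, we obtain $\omega_r(\W)\le33d^62^\gamma|Z|/\Delta$. Thus
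\[
\frac{\dim(\W)}{\omega_r(\W)}\ge\frac{\Delta}{33n^8}\ge r^{(1/2-5\eps)n/r}.
\]
Replacing $\eps$ by $\eps/5$ gives the theorem.
\end{proof}

\section{Proof that the point set exists}\label{secPoints}

The set $Z$ will be a slightly pruned random subset of $V\coloneqq\{0,1\}^d$, and we will cut off points with rotated copies of one halfspace. The main observation is that $r$ typical points of such a copy locate it up to an error of about $r^{-1/2}$ per coordinate. There are thus about $r^{d/2}$ essentially different ways to cut. Studying halfspaces through product measures follows the work on random $0/1$-polytopes by Dyer, F\"uredi, and McDiarmid~\cite{DFM} and by B\'ar\'any and P\'or~\cite{BP}.

To control all large subsets of $Z$ at once, we use the container theorem of Campos and Samotij. A set of vertices of a hypergraph is \emph{independent} if it contains no edge.

\begin{thm}[{\cite[Theorem~A]{CS}}]\label{thmContainer}
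Let $\calH$ be an $r$-uniform hypergraph on a finite set $C$, and let $0<p\le1/(8r^2)$. There are sets $C_S\subseteq C$, indexed by a family of sets $S\subseteq C$ with $|S|\le8r^2p|C|$, with the following properties.
\begin{enumerate}
\item Every independent set is contained in some $C_S$.
\item For every $S$ there is a family $\calE$ of subsets of $C_S$, each of size at least two, such that every edge within $C_S$ contains a member of $\calE$, and $\sum_{E\in\calE}p^{|E|}\le p|C|$.
\end{enumerate}
\end{thm}

All estimates below hold once $r$ and $d/r$ are sufficiently large in terms of $\eps$. Let $\varphi$ be the binary entropy function, and fix $0<\eta\le1/10$ with $\varphi(0.6\eta)\le\eps$. Put $\theta_i\coloneqq\eta i/d$ for $i=1,\dots,d$, and let $\nu$ be the product measure on $V$ with mean $\theta$.

\begin{lemma}\label{lemHalfspace}
There is a set $H\subseteq V$, the intersection of $V$ with a halfspace, whose size $h$ satisfies
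\[
e^{\eta d/2}/d^2\le h\le2^{\varphi(0.6\eta)d},
\]
and such that $\nu(x)\ge1/(d^2h)$ for all $x\in H$.
\end{lemma}
\begin{proof}
Under $\nu$, the mean of $-\log_2\nu(x)$ is $\sum_i\varphi(\theta_i)\le\varphi(0.55\eta)d$ by concavity. By Markov's inequality, $-\log_2\nu(x)\le\varphi(0.6\eta)d-1$ holds with probability at least some $c=c(\eta)>0$. Hence there is an integer $\ell\le\varphi(0.6\eta)d$ for which the points with $2^{-\ell}\le\nu(x)<2^{1-\ell}$ have total measure at least $c/d$.

Let $H\coloneqq\{x\in V:\nu(x)\ge2^{-\ell}\}$. This set is given by a halfspace because $\log\nu$ is affine. We have $2^\ell\ge h\ge c2^{\ell-1}/d\ge2^\ell/d^2$, which gives the upper bound on $h$ and the last claim. The lower bound on $h$ follows from the last claim, as $\nu(x)\le\prod_i(1-\theta_i)\le e^{-\eta d/2}$.
\end{proof}

Let $\Sigma$ be the symmetry group of $[0,1]^d$, generated by the permutations of coordinates and the maps $x_i\mapsto1-x_i$. Every point of $V$ lies in $\sigma H$ for a fraction $h/2^d$ of all $\sigma\in\Sigma$. Put $\tau\coloneqq r^{-1/2+\eps}$. We say that $\sigma$ \emph{fits} a set $E\subseteq V$ if $E\subseteq\sigma H$ and
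\begin{itemize}
\item[(i)] any two points of $E$ have Hamming distance between $0.8\eta d$ and $d/2$, and
\item[(ii)] if $|E|\ge r^{1-\eps}$, then the barycenter $y$ of $E$ satisfies $\|y-\sigma\theta\|_1\le\tau d$.
\end{itemize}

\begin{lemma}\label{lemFit}
If $2\le|E|\le r$, then a uniformly random $\sigma\in\Sigma$ fits $E$ with probability at most $h2^{-d}\Delta^{-|E|}$.
\end{lemma}
\begin{proof}
Suppose first that $|E|<r^{1-\eps}$. We may assume that~(i) holds. Take two points of $E$, and let $D$ be their distance. Their preimages under $\sigma$ form a uniformly random ordered pair at distance $D$. So both points lie in $\sigma H$ with probability at most
\[
\frac{h^2}{2^d\binom dD}\le h2^{-d}\,(d+1)\,2^{-(\varphi(0.8\eta)-\varphi(0.6\eta))d}.
\]
This suffices, since $\Delta^{|E|}\le\exp(d\,r^{-\eps}\ln r)$.

Now suppose that $|E|\ge r^{1-\eps}$. The $i$-th coordinate of $\sigma\theta$ is $\theta_{\pi(i)}$ or $1-\theta_{\pi(i)}$, where $\pi$ is a uniformly random permutation. Put $t_i\coloneqq\min\{y_i,1-y_i\}\,d/\eta$ and $B\coloneqq\tau d/\eta\ge1$. Then~(ii) implies $\sum_i|\pi(i)-t_i|\le Bd$. The number of integer vectors $\pi$ with this property is at most
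\[
e^d\prod_{i=1}^d\sum_{k\in\Z}e^{-|k-t_i|/B}\le e^d(2B+2)^d\le(4eB)^d.
\]
Dividing by $d!\ge(d/e)^d$, we see that the probability is at most $(30\tau/\eta)^d\le2^{-d}\Delta^{-r}$.
\end{proof}

Let $O\subseteq V$ be any set, which we think of as points that must not be cut off. A point $x$ is \emph{$O$-good} if at least half of the $\sigma$ with $x\in\sigma H$ satisfy $\sigma H\cap O\subseteq\{x\}$. Call $\sigma$ \emph{free} if $\sigma H\cap O=\emptyset$. Let $\calH_O$ be the hypergraph whose vertices are the $O$-good points outside $O$, and whose edges are the $r$-sets of vertices that lie in $\sigma H$ for some free $\sigma$.

\begin{lemma}\label{lemSpread}
Let $C$ be a set of at least $2^d/\Delta$ vertices of $\calH_O$. There is a random edge $R\subseteq C$ such that every set $E$ with $|E|\ge2$ satisfies
\[
\Pr[E\subseteq R]\le\frac{2h}{2^d}\left(\frac{4r2^d}{|C|h\Delta}\right)^{|E|}.
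\]
\end{lemma}
\begin{proof}
Put $\lambda\coloneqq|C|h/2^{d+2}\ge h/(4\Delta)$ and $c_\sigma\coloneqq|C\cap\sigma H|$. All points of $C$ are $O$-good, so the sum of $c_\sigma$ over the free $\sigma$ is at least $2\lambda|\Sigma|$. The free $\sigma$ with $c_\sigma\ge\lambda$ therefore contribute at least $\lambda|\Sigma|$. Choose one of these with probability proportional to $c_\sigma$, hence with probability at most $c_\sigma/(\lambda|\Sigma|)$. Then choose $x_1,\dots,x_r$ independently and uniformly from $C\cap\sigma H$.

Call the outcome \emph{typical} if the $x_i$ are distinct and $\sigma$ fits every subset of $\{x_1,\dots,x_r\}$. We claim that, given $\sigma$, this has probability at least $1/2$. By Lemma~\ref{lemHalfspace}, the distribution of $\sigma^{-1}x_i$ is pointwise at most $K\nu$, where $K\coloneqq4d^2\Delta\le r^{d/r}$.

The distance of two independent samples from $\nu$ is a sum of $d$ independent indicators, with mean between $0.9\eta d$ and $d/5$. By Hoeffding's inequality, the probability that some pair $x_i,x_{i'}$ with $i\ne i'$ has a distance outside the range in~(i) is at most
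\[
r^2K^2e^{-\eta^2d/50}\le1/4.
\]
Next, let $y$ be the barycenter of $j$ independent samples from $\nu$. Applying Hoeffding's inequality to $\langle s,y-\theta\rangle$ for each $s\in\{-1,1\}^d$ gives $\Pr[\|y-\theta\|_1>\tau d]\le2^de^{-2j\tau^2d}$. So the probability that some sublist of $j\ge r^{1-\eps}$ points violates~(ii) is at most
\[
2^{r+d}\max_{j\ge r^{1-\eps}}\exp\Big(-\frac{jd}{r}\big(2r^{2\eps}-\ln r\big)\Big)\le4^de^{-r^\eps d}\le1/4.
\]
This proves the claim.

Let $R$ be the set $\{x_1,\dots,x_r\}$, conditioned on a typical outcome. For $2\le j=|E|\le r$ we get
\[
\Pr[E\subseteq R]\le2\sum_{\substack{\sigma\text{ fits }E\\ c_\sigma\ge\lambda}}\frac{c_\sigma}{\lambda|\Sigma|}\Big(\frac r{c_\sigma}\Big)^j
\le2\Big(\frac r\lambda\Big)^j\,\frac{|\{\sigma:\sigma\text{ fits }E\}|}{|\Sigma|},
\]
and Lemma~\ref{lemFit} completes the proof.
\end{proof}

From now on, let $m\coloneqq\lceil d^62^d/(h\Delta)\rceil$. Since $h\Delta\le2^{2\eps d}$, we have $m\ge d^6$.

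\begin{lemma}\label{lemIndependent}
For every $O\subseteq V$, the hypergraph $\calH_O$ has at most $h^m$ independent sets of size $m$.
\end{lemma}
\begin{proof}
Let $C$ be a set of more than $2^{d+1}/\Delta$ vertices. Apply Theorem~\ref{thmContainer} to the hypergraph induced on $C$ with
\[
p\coloneqq\frac{8r2^d}{|C|h\Delta}\le\frac{4r}h\le\frac1{8r^2}.
\]
We claim that $|C_S|\le|C|/2$ for every $S$. Otherwise, Lemma~\ref{lemSpread} provides a random edge $R\subseteq C_S$ with $\Pr[E\subseteq R]\le2h2^{-d}p^{|E|}$ for all $E\in\calE$. Since $R$ always contains a member of $\calE$, we obtain
\[
1\le\sum_{E\in\calE}\Pr[E\subseteq R]\le\frac{2h}{2^d}\,p|C|=\frac{16r}\Delta<1,
\]
a contradiction. The index sets $S$ have size at most $s\coloneqq64r^32^d/(h\Delta)$, so there are at most $(2^d+1)^s\le2^{2ds}$ of them.

Start with the set of all vertices, and repeat this step inside every $C_S$ that still has more than $2^{d+1}/\Delta$ elements. After at most $d$ rounds we have at most $2^{2d^2s}\le2^m$ sets of size at most $2^{d+1}/\Delta$, and every independent set lies in one of them. Hence the number of independent $m$-sets is at most
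\[
2^m\Big(\frac{e\,2^{d+1}}{\Delta m}\Big)^m\le\Big(\frac{4eh}{d^6}\Big)^m\le h^m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propPoints}]
Let $Y$ contain each point of $V$ independently with probability $q\coloneqq1/(8h)$, and let $Z$ be the set of $Y$-good points of $Y$. Given $x\in Y$, each set $\sigma H$ contains a point of $Y\setminus\{x\}$ with probability at most $1/8$. By Markov's inequality, $x$ is $Y$-good with probability at least $3/4$. So the expected size of $Z$ is at least $\frac34q2^d$.

Call the outcome \emph{bad} if some $m$-set $I\subseteq Z$ contains no $r$ points that can be cut off from $Z$. In this case put $O\coloneqq Y\setminus I$. The points of $I$ are vertices of $\calH_O$, and we claim that $I$ is independent. Otherwise, some halfspace contains at least $r$ points of $I$ and no other point of $Z$. After perturbing and translating it, it contains exactly $r$ points of $Z$, all of them in $I$. This contradicts the choice of $I$.

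Summing over all sets $O$ and all independent $m$-sets $I$ of $\calH_O$, Lemma~\ref{lemIndependent} gives
\[
\Pr[\text{bad}]\le\sum_{O,I}\Pr[Y=O\cup I]\le\sum_O\Pr[Y=O]\Big(\frac{qh}{1-q}\Big)^m\le7^{-m}.
\]
Consequently, some outcome that is not bad satisfies
\[
|Z|\ge\tfrac34q2^d-2^d7^{-m}\ge\frac{2^d}{16h}\ge\frac{2^{(1-\eps)d}}{16}.
\]
For this outcome we have $m\le2d^62^d/(h\Delta)\le32d^6|Z|/\Delta$, as required.
\end{proof}

\section{Proof that pairs do not decide dimension three}\label{secGraph}

Let $G$ be a graph on $M$ with at least one edge, and let $\W$ be the family of its vertex covers. The threshold dimension of $G$ is the least number of threshold subgraphs covering its edges. By~\cite{CH}, this is also the least number of inequalities that describe its stable sets, and taking complements shows that it equals $\dim(\W)$.

Two disjoint edges $uv$ and $u'v'$ of $G$ are \emph{in conflict} if, for some naming of their ends, neither $uu'$ nor $vv'$ is an edge. This relation defines the graph $G^*$ on the edges of $G$. The maximal losing coalitions of $\W$ are the complements of the edges. Two edges in conflict give a non-separable pair by Lemma~\ref{lemTrade}. Any other two edges lie in a star or in a triangle with a pendant edge. Both are threshold graphs, so such a pair is separable. Thus $\chi_2(\W)=\chi(G^*)$.

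For our example, let $M\coloneqq\Z_{18}\times\Z_3$. We call $\{j\}\times\Z_3$ the $j$-th \emph{layer}, and we read $j$ modulo $3$ whenever it is used as an element of $\Z_3$. Let $\Gamma$ be the bipartite graph in which only consecutive layers are joined, and
\[
(j,c)\text{ is adjacent to }(j+1,c')\quad\text{unless}\quad c=c'\ne j.
\]
Let $G$ be the complement of $\Gamma$. Two edges of $G$ are in conflict exactly if two disjoint edges of $\Gamma$ match their ends. The edges of $G$ between consecutive layers are
\[
z_{j,c}\coloneqq\{(j,c),(j+1,c)\}\qquad(c\ne j).
\]

\begin{lemma}\label{lemThree}
The graph $G^*$ has a proper coloring with colors in $\Z_3$.
\end{lemma}
\begin{proof}
An edge with both ends in even layers can only be in conflict with an edge with both ends in odd layers, and vice versa. We give these two kinds of edges the colors $0$ and $1$.

Every other edge joins two layers $j$ and $j+\delta$ with $\delta\in\{1,3,5,7,9\}$, and we call $(j,\delta)$ its type. Give $z_{j,c}$ the color $c$, and give all edges of type $(j,\delta)$ with $\delta\ge3$ the color $j+1$. For $\delta=9$, both choices of $j$ yield the same color.

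In a conflict, each end moves by one layer. Up to exchanging the two edges, this leaves three cases.
\begin{itemize}
\item Both edges have type $(j,1)$. Then their colors are different.
\item The types are $(j,\delta)$ and $(j+1,\delta)$. For $\delta\ge3$ the colors are different. For $\delta=1$, the edges $z_{j,c}$ and $z_{j+1,c}$ of equal color share a vertex and are not in conflict.
\item The types are $(j,\delta)$ and $(j-1,\delta+2)$ with $\delta\le7$. Then the second edge has color $j$ and the first does not.\qedhere
\end{itemize}
\end{proof}

Put $u_j\coloneqq(j,j+1)$. These vertices form an induced cycle of length $18$ in $\Gamma$.

\begin{lemma}\label{lemForced}
The graph $G^*$ contains a triangle, and in each of its proper $3$-colorings the edges $u_0u_5$, $u_6u_{11}$, and $u_{12}u_{17}$ have the same color.
\end{lemma}
\begin{proof}
If $c\ne c'$ and $j'\in\{j,j+1\}$, then $z_{j,c}$ and $z_{j',c'}$ are in conflict. So any three consecutive terms of the cyclic sequence
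\[
\dots,\ z_{j,j+2},\ z_{j,j+1},\ z_{j+1,j},\ z_{j+1,j+2},\ \dots
\]
form a triangle in $G^*$. After renaming the colors, we may therefore assume that each $z_{j,c}$ has color $c$.

The edge $u_ju_{j+3}$ is in conflict with $z_{j+1,j}$ and $z_{j+1,j+2}$, so it has color $j+1$. The edge $e_j\coloneqq u_ju_{j+5}$ is in conflict with $u_{j+1}u_{j+4}$, so it has color $j$ or $j+1$. Moreover, $e_j$ is in conflict with $e_{j+1}$. Hence, if $e_j$ has color $j+1$, then $e_{j+1}$ has color $j+2$.

Going around the cycle, we see that either every $e_j$ has color $j+1$ or every $e_j$ has color $j$. In both cases $e_0$, $e_6$, and $e_{12}$ have the same color.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmGraph}]
Lemmas~\ref{lemThree} and~\ref{lemForced} give $\chi_2(\W)=\chi(G^*)=3$. The pairs $u_5u_6$, $u_{11}u_{12}$, and $u_{17}u_0$ are not edges of $G$, so their complements are winning. These three coalitions have the same degree vector as the complements of $u_0u_5$, $u_6u_{11}$, and $u_{12}u_{17}$. By Lemma~\ref{lemTrade}, the latter form a non-separable triple.

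By Lemma~\ref{lemForced}, this triple is monochromatic in every $3$-coloring without a monochromatic non-separable pair. Therefore $\dim(\W)\ge\chi_3(\W)\ge4$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AHS} G.~Averkov, C.~Hojny, and M.~Schymura. Computational aspects of relaxation complexity: possibilities and limitations. arXiv:2105.12509, 2021.
\bibitem{BP} I.~B\'ar\'any and A.~P\'or. On 0-1 polytopes with many facets. \emph{Adv. Math.} 161, 2001.
\bibitem{CS} M.~Campos and W.~Samotij. Towards an optimal hypergraph container lemma. arXiv:2408.06617, 2024.
\bibitem{Chow} C.~K. Chow. On the characterization of threshold functions. In \emph{Proc. Symposium on Switching Circuit Theory and Logical Design}, 1961.
\bibitem{CH} V.~Chv\'atal and P.~L. Hammer. Aggregation of inequalities in integer programming. \emph{Ann. Discrete Math.} 1, 1977.
\bibitem{CL} M.~B. Cozzens and R.~Leibowitz. Threshold dimension of graphs. \emph{SIAM J. Algebraic Discrete Methods} 5, 1984.
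\bibitem{DFM} M.~E. Dyer, Z.~F\"uredi, and C.~McDiarmid. Volumes spanned by random points in the hypercube. \emph{Random Structures Algorithms} 3, 1992.
\bibitem{FT} S.~Felsner and W.~T. Trotter. Dimension, graph and hypergraph coloring. \emph{Order} 17, 2000.
\bibitem{FJ} M.~C. Francis and D.~Jacob. The lexicographic method for the threshold cover problem. arXiv:1912.05819, 2019.
\bibitem{Jer} R.~G. Jeroslow. On defining sets of vertices of the hypercube by linear inequalities. \emph{Discrete Math.} 11, 1975.
\bibitem{KaW} V.~Kaibel and S.~Weltge. Lower bounds on the sizes of integer programs without additional variables. \emph{Math. Program.} 154, 2015.
\bibitem{KW} S.~Kober and S.~Weltge. Improved lower bound on the dimension of the EU council's voting rules. \emph{Optim. Lett.} 15:1293--1302, 2021.
\bibitem{KN} S.~Kurz and S.~Napel. Dimension of the Lisbon voting rules in the EU Council: a challenge and new world record. \emph{Optim. Lett.} 10:1245--1256, 2016.
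\bibitem{LMS} E.~Ley, M.~Merkert, and H.~Strautz. Determining the dimension of the EU Council voting rule. arXiv:2611.37353, 2026.
\bibitem{MPT} S.~Mendelson, A.~Pajor, and N.~Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. \emph{Geom. Funct. Anal.} 17, 2007.
\bibitem{Mur} S.~Muroga. \emph{Threshold Logic and Its Applications}. Wiley, 1971.
\bibitem{RS} T.~Raschle and K.~Simon. Recognition of graphs with threshold dimension two. In \emph{Proc. 27th ACM Symposium on Theory of Computing}, pages 650--661, 1995.
\bibitem{TZ} A.~D. Taylor and W.~S. Zwicker. \emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press, 1999.
\end{thebibliography}

\end{document}
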